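# Multi-Group Fairness Auditing of General Performance Metrics: Identification Order Determines the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a model has the same error rate on $k$ demographic groups can be tested with about $\sqrt k$ samples, if disparity is measured by conditional value-at-risk (CVaR). We determine what happens for other performance metrics. The identification order $s$ of a metric is the least number of observations from one group whose joint moments tell whether the metric takes a given value. For every continuous metric on a compact outcome space, and all but countably many common values, we prove that auditing at a small fixed threshold takes order $k^{1-1/(2s)}$ samples. The only possible exponents are therefore $1/2,3/4,5/6,7/8,\dots$ and their limit $1$. For ratios of polynomial statistics, we give bounds that match up to constants in the number of groups, the CVaR level and the threshold simultaneously. The exponent is $1/2$ for precision and the $F_1$ score, $3/4$ for AUC and balanced accuracy, and $7/8$ for the Matthews correlation of better-than-chance classifiers. Calibration in every group can be tested with $O(\sqrt k)$ samples, whereas testing equality of calibration errors has exponent $1$.

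## I. Introduction

A fairness audit compares the performance of a fixed model across groups of people. When groups are intersections of sensitive attributes [2], [3], their number $k$ is exponential in the number of attributes, and most groups may be absent from the audit data.

Monteiro Paes, Suresh, Beutel, Calmon and Beirami [1] showed that testing is still possible in this regime. They measure disparity by the CVaR of the per-group gaps, that is, by the average gap over the worst $(1-\alpha)$-fraction of the population. With $O(\sqrt k)$ i.i.d. samples, their test distinguishes equal performance from a CVaR gap of $\epsilon$. An auditor who chooses whom to sample needs only two observations from each of a bounded number of groups. Similar bounds for means had appeared in property testing [4]. The results of [1] concern the average of a binary loss, and the paper leaves other notions of performance, including multicalibration, open.

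Many reported metrics are not averages of any loss. Examples include the area under the ROC curve (AUC), balanced accuracy, the Matthews correlation coefficient (MCC) and calibration error. Subgroup AUC is known to be hard to evaluate on small samples [5], [6], and tests for general metrics such as [7] examine one group at a time. This paper asks which metrics can be audited with fewer samples than groups, and at what cost.

The answer depends on a single integer from the theory of property elicitation. A metric $\Gamma$ is identified at the value $\theta$ by $s$ observations if "$\Gamma=\theta$" is equivalent to the vanishing of the expectations of some functions of $s$ independent observations [8]. Write $s(\theta)$ for the least such $s$. The **main contributions** are:

- **The exponent for every continuous metric.** Outside a countable set of values $\theta$, the sample complexity at a small fixed $\epsilon$ is of order $k^{1-1/(2s(\theta))}$ (Theorems 1 and 3). The outcome space may be continuous. The group weights may be arbitrary, with $k$ replaced by an effective number of groups.
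- **A gap above the square root.** The rate of [1] holds exactly when $s(\theta)=1$. A metric with a nonconvex level set needs at least $k^{3/4}$ samples (Corollary 2).
- **Tight bounds in all parameters.** For a nondegenerate ratio of polynomial statistics of order $s$ and uniform weights, the sample complexity is, up to constants,
$$
k\max\{\Lambda,\Lambda^{1/s}\},\qquad \Lambda\triangleq\frac1{\epsilon^2}\log\Big(1+\frac1{(1-\alpha)\sqrt k}\Big). \tag{1}
$$
This covers every CVaR level from the average gap to the maximum gap (Theorems 2 and 4). For AUC and large $k$, it is of order $k^{3/4}/(\epsilon\sqrt{1-\alpha})$.
- **The number of observations needed per group.** With attribute specific sampling, $2s$ observations from each of a bounded number of groups suffice. With at most $2s-1$ per group, no budget suffices (Corollary 1).

The closest earlier work, besides [1], is on elicitation. Casalaina-Martin *et al.* [8] introduced identification with several observations. They also used polynomial level sets and coinciding mixtures to bound the number of observations that a loss function needs. The case $s=1$ is the classical theory of [9], [10]. Noarov and Roth [11] used that theory to characterize which properties can be multicalibrated, and Collina *et al.* [12] study the sample cost of learning such predictors. These works do not consider testing with fewer samples than groups.

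Obtaining exponents $1-1/r$ from $r$-fold collisions and moment matching is a standard technique [13], [14]. A factor of two also appears in the recovery of finite mixtures from grouped samples [15]. The new step here is to show that $r=2s(\theta)$ for an arbitrary continuous metric, and to match moments closely enough to obtain (1).

Section II sets up the testing problem, and Section III describes the geometry behind the identification order. Sections IV and V give the tests and the converse results. Section VI applies them to common metrics. Proofs are in the appendices.

## II. Background & Notation

Let $\mathcal G$ be a set of $k$ disjoint groups with known positive weights $\mathbf w=(w_g)$ summing to one. Each individual has an outcome $Z\in\mathcal Z$, such as a pair (score, label). Within group $g$, the outcome has an unknown law $p_g$ in a convex class $\mathcal K$.

A performance metric is a map $\Gamma:\mathcal K\to\mathbb R$. Put $\Gamma_g=\Gamma(p_g)$, $\overline\Gamma=\sum_gw_g\Gamma_g$ and $\Delta(g)=|\Gamma_g-\overline\Gamma|$. For $\alpha\in[0,1)$, write $\beta=1-\alpha$. CVaR fairness is defined as in [1]:
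$$
\mathtt{F\_CVaR}_\alpha\triangleq\frac1\beta\max_{Q\subset\mathcal G:\ \sum_{g\in Q}w_g\le\beta}\ \sum_{g\in Q}w_g\Delta(g).
$$

**Definition 1 ($\epsilon$-Test).** Fix a nonempty set $\mathcal T\subset\Gamma(\mathcal K)$. The auditor receives $n$ i.i.d. pairs $(G,Z)$, with $G\sim\mathbf w$ and $Z\sim p_G$, and decides between
$$
\mathrm H_0:\ \exists\,\theta\in\mathcal T \text{ such that }\Gamma_g=\theta\text{ for all }g,\qquad\quad \mathrm H_1:\ \mathtt{F\_CVaR}_\alpha\ge\epsilon .
$$
A test is *reliable* if it errs with probability at most $0.01$ on every instance of either hypothesis. We write $n^*$ for the least $n$ that admits a reliable test.

The choice $\mathcal T=\Gamma(\mathcal K)$ gives the null hypothesis of equal performance studied in [1]. The choice $\mathcal T=\{\theta\}$ tests a claimed common value. In both cases the laws $p_g$ may differ under $\mathrm H_0$, as long as they have the same value of the metric.

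For $\delta\in(0,1)$, the *effective number of groups* is
$$
k_\delta(\mathbf w)\triangleq\max\Big\{K:\ \sum_{g:\,w_g\le 1/K}w_g\ge\delta\Big\}.
$$
It equals $k$ for uniform weights. The groups with $w_g<1/k_\delta(\mathbf w)$ have total weight less than $\delta$.

A *kernel of order $r$* is a bounded measurable function $V:\mathcal Z^r\to\mathbb R$. Its mean is $V(p)\triangleq\int V\,dp^{\otimes r}$. The product of two means of orders $r$ and $r'$ is a mean of order $r+r'$. We study two classes of metrics.

**Definition 2 (Continuous Metric).** Let $\mathcal Z$ be a compact metric space. Let $\mathcal K$ be convex and weakly closed, and suppose that, for some law $p_*$ and some $\eta\in(0,1]$, it contains $(1-\eta)p_*+\eta p$ for every law $p$ on $\mathcal Z$. A *continuous metric* is a weakly continuous map $\Gamma:\mathcal K\to\mathbb R$.

The class of all laws on $\mathcal Z$ qualifies. For finite $\mathcal Z$, so does every closed convex class with nonempty interior.

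**Definition 3 (Ratio Metric).** Let $\mathcal Z$ be any measurable space. A *ratio metric of order $s$* has the form $\Gamma(p)=h(A(p)/B(p))$. Here $A$ and $B$ are kernels of order $s$ with $\inf_{p\in\mathcal K}B(p)>0$, and $h$ is bi-Lipschitz on a compact interval $I$ containing the range of $A/B$.

## III. Identification Order

The next definition is a version, for one value at a time, of the notion in [8].

**Definition 4 (Identification Order).** Let $\Gamma$ be a continuous metric and $\theta\in\Gamma(\mathcal K)$. Then $s(\theta)$ is the least $s\ge1$ for which some family $\mathcal V$ of continuous kernels of order $s$ satisfies, for all $p\in\mathcal K$,
$$
\Gamma(p)=\theta\iff V(p)=0\ \text{ for all }V\in\mathcal V .
$$
If there is no such $s$, we set $s(\theta)=\infty$.

**Example 1 (Precision and Variance).** Precision equals $\theta$ exactly when $\mathbb E[\widehat Y(Y-\theta)]=0$, so one observation suffices. The variance of a loss equals $\theta$ exactly when $\mathbb E[(Z-Z')^2/2-\theta]=0$, so two observations suffice.

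The converse results use finite-dimensional parts of $\mathcal K$.

**Definition 5 (Slices).** A *slice* is a list $q_0,\dots,q_m\in\mathcal K$ with $m\ge1$. Let $\mathcal X$ be the $m$-dimensional simplex and $\mathcal X^\circ$ its relative interior. Put $p_x=\sum_ix_iq_i$ and $\mathcal X_\theta=\{x\in\mathcal X:\Gamma(p_x)=\theta\}$. Polynomials and gradients are taken on the affine hull of $\mathcal X$. At the value $\theta$, the slice is

- *algebraic* if $\mathcal X_\theta$ is the common zero set in $\mathcal X$ of a family of polynomials;
- *$s$-rigid* if $\mathcal X_\theta$ is nowhere dense, and no nonzero polynomial of degree less than $2s$ vanishes together with its gradient on $\mathcal X_\theta\cap\mathcal X^\circ$.

An $s$-rigid slice is also $s'$-rigid for $1\le s'\le s$. The following result shows that slices always witness the identification order, even though $\Gamma$ is only assumed continuous.

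**Proposition 1 (Structure of Level Sets).** *For every continuous metric there is a countable set $\mathcal E\subset\mathbb R$ such that the following holds at each $\theta\in\Gamma(\mathcal K)\setminus\mathcal E$.*

1. *If $s(\theta)<\infty$, there is an $s(\theta)$-rigid slice. Moreover, a single continuous kernel $V$ of order $s(\theta)$ satisfies $\operatorname{sign}V(p)=\operatorname{sign}(\Gamma(p)-\theta)$ on $\mathcal K$.*
2. *If $s(\theta)=\infty$, then either some slice is not algebraic, or there are $s$-rigid slices for every $s$.*

For explicit metrics, rigidity can be checked by factoring one polynomial.

**Proposition 2 (Irreducibility Implies Rigidity).** *Let $\Gamma$ be a ratio metric of order $s$. Suppose that on some slice the polynomial $A(p_x)-\xi B(p_x)$ is irreducible over $\mathbb R$, has degree $s$, and takes both signs. Then the slice is $s$-rigid at $\theta=h(\xi)$.*

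Both propositions are proved in Appendix A.

## IV. Testing General Metrics

### A. Estimator

Let $V$ be a kernel of order $r$. Suppose group $g$ contributes $M\sim\mathrm{Poi}(\lambda)$ observations. Split them into $\lfloor M/r\rfloor$ disjoint blocks of size $r$, and let $\widetilde V_g$ be the average of $V$ over the blocks, or $0$ if there are none. As in [1], dividing by the probability of having enough observations gives an unbiased estimator:
$$
\widehat V_g\triangleq\widetilde V_g/\Pr(M\ge r).
$$

### B. Continuous Metrics

If a kernel $V$ of order $s$ identifies $\theta$, then $V(p)^2$ is a mean of order $2s$. It is nonnegative and vanishes only where $\Gamma=\theta$, so disparities cannot cancel when it is averaged over groups. Estimating this average gives our first result.

**Theorem 1 (Achievability for Continuous Metrics).** *Let $\Gamma$ be a continuous metric, let $\mathcal T$ be compact, and suppose $s(\theta)\le s<\infty$ on $\mathcal T$. For all $\alpha$ and $\epsilon>0$, there are $\delta\in(0,1)$ and $C$ such that, for every $\mathcal G$ and $\mathbf w$,*
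$$
n^*\le C\,k_\delta(\mathbf w)^{1-\frac1{2s}} .
$$
*Without the assumption on $s(\theta)$, the bound holds with a finite $s$ that depends on $\alpha$ and $\epsilon$.*

### C. Ratio Metrics

For the optimal dependence on $\alpha$ and $\epsilon$, we first estimate the common value. When few groups are affected, we also screen the groups before summing. Thresholding of this kind is standard in sparse signal detection [17].

> **Algorithm 1: CVaR test for a ratio metric**
>
> **Input:** $t,\tau>0$. Set $\lambda=\max\{t,t^{1/s}\}$, and draw four independent batches of $\mathrm{Poi}(k\lambda)$ samples.
>
> 1. From batch 1, compute $\widehat\xi=\sum_g\widehat A_g/\sum_g\widehat B_g$, clipped to $I$. If the ratio is undefined, use any point of $I$. Put $V=A-\widehat\xi B$.
> 2. If $\beta\sqrt k\ge1$, keep all groups. Otherwise keep those with $|\widetilde V_g|\ge\tau$ in batch 2.
> 3. From batches 3 and 4, compute $T=\sum_{g\text{ kept}}\widehat V_g^{(3)}\widehat V_g^{(4)}$.
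> 4. Return $\mathrm H_1$ if $T\ge\beta k\tau^2/2$, and $\mathrm H_0$ otherwise.

**Theorem 2 (Achievability for Ratio Metrics).** *Let $\Gamma$ be a ratio metric of order $s$. Let $\mathbf w$ be uniform, $0\le\alpha\le1-1/k$ and $0<\epsilon\le1$. For every $\mathcal T$, Algorithm 1 with suitable $t\asymp\Lambda$ and $\tau\asymp\epsilon$ gives*
$$
n^*\le C\,k\max\{\Lambda,\Lambda^{1/s}\},
$$
*where $\Lambda$ is defined in (1) and $C$ depends only on the metric.*

Theorems 1 and 2 are proved in Appendix B.

## V. Converse Results

One might hope to avoid squaring and use fewer than $2s$ observations per group. The next lemma rules this out. For a prior $\nu$ on a slice, let $Q^\nu_M=\int p_x^{\otimes M}\,d\nu(x)$ be the law of $M$ observations from a group drawn from $\nu$.

**Lemma 1 (Close Mixtures).** *Let a slice be $s$-rigid at $\theta$, and let $z_0\in\mathcal X_\theta\cap\mathcal X^\circ$. There are a prior $\nu$ on $\mathcal X_\theta$ and constants $a,u_0,C>0$ with the following property. For every displacement $v$ parallel to $\mathcal X$ of length $u\le u_0$, some prior $\mu$ on $\mathcal X$ gives mass at least $a$ to $z_0+v$ and satisfies*
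$$
Q^\mu_M=Q^\nu_M\quad(M<2s),\qquad\quad \chi^2(Q^\mu_M\,\|\,Q^\nu_M)\le CM^2u^4e^{CMu^2}\quad(\text{all }M).
$$

The proof splits one atom of $\nu$ into the two points $z_0\pm v$. It then repairs the moments by changing the other atoms by only $O(u^2)$.

**Theorem 3 (Converse for Continuous Metrics).** *Let $\Gamma$ be a continuous metric, let $\theta\in\mathcal T\setminus\mathcal E$, and let $s\le s(\theta)$ be a positive integer. For all $\alpha$ and $\delta\in(0,1)$, there are $\epsilon_0,k_0>0$ such that*
$$
n^*>k_\delta(\mathbf w)^{1-\frac1{2s}}\qquad\text{whenever }\epsilon\le\epsilon_0\text{ and }k_\delta(\mathbf w)\ge k_0 .
$$

**Theorem 4 (Converse for Ratio Metrics).** *Let $\Gamma$ be a ratio metric of order $s$ with an $s$-rigid slice at some $\theta\in\mathcal T$. There are $c,\epsilon_0,k_0>0$, depending only on the metric and $\theta$, such that for uniform weights and all $k\ge k_0$, $\epsilon\le\epsilon_0$ and $0\le\alpha\le1-1/k$,*
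$$
n^*\ge c\,k\max\{\Lambda,\Lambda^{1/s}\}.
$$

These three results are proved in Appendix C. Theorems 2 and 4 together establish (1). In particular,
$$
n^*\asymp\frac{k^{1-1/(2s)}}{\big((1-\alpha)\epsilon^2\big)^{1/s}}\qquad\text{when }k\ge(1-\alpha)^{-2}\epsilon^{-4}. \tag{2}
$$
For smaller $k$ we have $n^*\asymp k\Lambda$ for every $s$. Thus the order of the metric matters precisely when the audit uses fewer samples than groups. The rate $k\Lambda$ is the analogue of the Gaussian sparse detection rate [16], [17].

Theorems 1 and 3 give the general classification.

**Corollary 1 (The Audit Exponent).** *Let $\Gamma$ be a continuous metric, let $\mathcal T$ be compact, and put $s=\sup_{\theta\in\mathcal T}s(\theta)$. Assume that removing $\mathcal E$ from $\mathcal T$ does not change the supremum, as when $\mathcal T=\{\theta\}$ with $\theta\notin\mathcal E$. Fix $\alpha$. If $s<\infty$, then for every sufficiently small fixed $\epsilon$:*

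1. *For uniform weights, $n^*\asymp k^{1-1/(2s)}$ as $k\to\infty$.*
2. *For $d$ independent attributes, each with Shannon entropy $H>0$ bits and the same finite distribution,*
$$\log_2n^*=\Big(1-\frac1{2s}\Big)dH+O(\sqrt d).$$
3. *For uniform weights and large $k$, a reliable test can be run on $2s$ observations from each of $O(1)$ random groups. No test that takes at most $2s-1$ observations from each group is reliable, even if it is adaptive.*

*If $s=\infty$, then for every $\zeta>0$ there is $\epsilon>0$ such that $n^*\ge k^{1-\zeta}$ for uniform weights and all large $k$.*

Convexity of level sets is the classical condition for a statistic to be the minimizer of an expected loss [9], [10]. It also marks the limit of square-root auditing.

**Corollary 2 (Square-Root Auditing and Convexity).** *Let $\Gamma$ be a nonconstant continuous metric, $\mathcal T=\Gamma(\mathcal K)$, and $\mathbf w$ uniform. If some level set of $\Gamma$ is not convex, then $n^*>k^{3/4}$ for small $\epsilon$ and large $k$. Conversely, if $\mathcal Z$ is finite and all level sets are convex, then $s(\theta)=1$ for every $\theta\in\Gamma(\mathcal K)\setminus\mathcal E$.*

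The corollaries are proved in Appendix D.

## VI. Consequences for Common Metrics

Table I lists the cost of testing equal performance, with the common value unknown. The class $\mathcal K$ is restricted so that denominators stay away from zero. Appendix D specifies the classes and verifies each row.

**Table I.** Sample complexity for uniform weights. Rows with finite $s$ are tight up to constants in the regime of (2).

| Metric | $s$ | $n^*$ |
|---|---|---|
| Mean bounded loss, false positive rate, recall, precision, $F_1$ | 1 | $k^{1/2}(1-\alpha)^{-1}\epsilon^{-2}$ |
| AUC, balanced accuracy, Cohen's $\kappa$, variance of a loss | 2 | $k^{3/4}(1-\alpha)^{-1/2}\epsilon^{-1}$ |
| MCC, when it is known to exceed a positive constant | 4 | $k^{7/8}(1-\alpha)^{-1/4}\epsilon^{-1/2}$ |
| MCC of either sign, smooth calibration error, within-group expected shortfall | $\infty$ | exponent tends to $1$ as $\epsilon\to0$ |

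*Number of attributes.* To first order, a data budget that supports $d$ uniform binary attributes for an accuracy audit supports $2d/3$ for an AUC audit. The AUC converse holds even if every group is known to have base rate $1/2$.

*Stricter criteria can be cheaper.* Equalized odds can be audited with $O(\sqrt k)$ samples, by testing the two error rates separately. Equal balanced accuracy is implied by equalized odds, yet it requires order $k^{3/4}$ samples.

*Multicalibration.* For a score $R\in[0,1]$ and a binary label $Y$, the smooth calibration error [19] is
$$
\Gamma(p)=\sup_\phi\mathbb E_p[\phi(R)(Y-R)],
$$
where $\phi$ ranges over $1$-Lipschitz maps $[0,1]\to[-1,1]$. The kernels $\phi(R)(Y-R)$ show that $s(0)=1$. Theorem 1 with $\mathcal T=\{0\}$ therefore tests calibration in all groups with $O(\sqrt{k_\delta(\mathbf w)})$ samples. Its proof applies unchanged when the alternative is that the CVaR of the errors $\Gamma_g$ themselves is at least $\epsilon$. This answers the multicalibration question of [1] for disjoint groups. In contrast, $s(\theta)=\infty$ for $0<\theta<1/2$, so testing whether groups are equally miscalibrated has exponent $1$.

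## VII. Concluding Remarks

*Conclusion.* The square-root rate of [1] is the first member of a discrete family of rates. The position of a metric in this family is set by the number of observations that identify its value.

*Ethical Considerations.* A small audit of a high-order metric can have almost no power, so passing it is weak evidence of fairness. The cost of auditing a metric also says nothing about whether that metric reflects the harm at stake.

*Future Work.* The general converse does not cover the countable set $\mathcal E$. The sharp dependence on $\alpha$ and $\epsilon$ is proved only for ratio metrics and uniform weights, and its constants are not explicit. Overlapping groups, and null hypotheses that allow small disparities, are not treated here.

## References

[1] L. Monteiro Paes, A. T. Suresh, A. Beutel, F. P. Calmon, and A. Beirami, "Multi-group fairness evaluation via conditional value-at-risk testing," arXiv:2312.03867, 2023.

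[2] M. Kearns, S. Neel, A. Roth, and Z. S. Wu, "Preventing fairness gerrymandering: Auditing and learning for subgroup fairness," *ICML*, 2018.

[3] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," *ICML*, 2018.

[4] R. Levi, D. Ron, and R. Rubinfeld, "Testing similar means," *SIAM J. Discrete Math.*, 2014.

[5] A. C. Miller, L. A. Gatys, J. Futoma, and E. B. Fox, "Model-based metrics: Sample-efficient estimates of predictive model subpopulation performance," arXiv:2104.12231, 2021.

[6] C. Borchers, "Toward sufficient statistical power in algorithmic bias assessment: A test for ABROCA," arXiv:2501.04683, 2025.

[7] A. Ferrara, F. Cozzi, A. Perotti, A. Panisson, and F. Bonchi, "Size-adaptive hypothesis testing for fairness," arXiv:2506.10586, 2025.

[8] S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner, "Multi-observation elicitation," *COLT*, 2017.

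[9] N. Lambert, D. Pennock, and Y. Shoham, "Eliciting properties of probability distributions," *ACM EC*, 2008.

[10] I. Steinwart, C. Pasin, R. Williamson, and S. Zhang, "Elicitation and identification of properties," *COLT*, 2014.

[11] G. Noarov and A. Roth, "The scope of multicalibration: Characterizing multicalibration via property elicitation," arXiv:2302.08507, 2023.

[12] N. Collina, J. Lu, G. Noarov, and A. Roth, "The sample complexity of multicalibration," arXiv:2604.21923, 2026.

[13] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM J. Comput.*, 2009.

[14] J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi, "Estimating Rényi entropy of discrete distributions," *IEEE Trans. Inf. Theory*, 2017.

[15] R. A. Vandermeulen and C. D. Scott, "An operator theoretic approach to nonparametric mixture models," *Ann. Statist.*, 2019.

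[16] Y. Baraud, "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, 2002.

[17] O. Collier, L. Comminges, and A. B. Tsybakov, "Minimax estimation of linear and quadratic functionals on sparsity classes," *Ann. Statist.*, 2017.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[19] S. M. Kakade and D. P. Foster, "Deterministic calibration and Nash equilibrium," *J. Comput. Syst. Sci.*, 2008.

## Appendix A: Geometry of Level Sets

We use two standard facts of real algebraic geometry [18]. The empty set has dimension $-1$.

- **(F1)** The common zero set of two coprime real polynomials on $\mathbb R^m$ has dimension at most $m-2$. Hence an irreducible $f$ divides every polynomial that vanishes on an $(m-1)$-dimensional semialgebraic subset of $\{f=0\}$. Also, for squarefree $P$, the set $\{P=0,\nabla P=0\}$ has dimension at most $m-2$.
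- **(F2)** An open convex subset of $\mathbb R^m$ stays connected when a semialgebraic set of dimension at most $m-2$ is removed.

Call a nonconstant polynomial *visible* if it is squarefree and $\dim(\{f=0\}\cap\mathcal X^\circ)=m-1$ for each of its irreducible factors $f$.

**Lemma 2.** *Let $P$ be visible. If a polynomial $F$ vanishes on $\{P=0\}\cap\mathcal X^\circ$, then $P$ divides $F$. If $\nabla F$ also vanishes there, then $P^2$ divides $F$. In particular, if $\mathcal X_\theta=\{P=0\}\cap\mathcal X$, the slice is $(\deg P)$-rigid.*

*Proof:* Let $f$ be an irreducible factor of $P$. By (F1), $F=fF_1$. Choose a partial derivative with $\partial f\not\equiv0$. On $\{f=0\}$ we have $\partial F=F_1\partial f$. If $\partial F$ vanishes on $\{f=0\}\cap\mathcal X^\circ$, then $f$ divides $F_1\partial f$. Since $\deg\partial f<\deg f$, it divides $F_1$. $\square$

*Proof of Proposition 2:* The polynomial has zero set $\mathcal X_\theta$ and takes both signs in $\mathcal X^\circ$. By (F2), its zero set in $\mathcal X^\circ$ has dimension $m-1$. It is therefore visible, and Lemma 2 applies. $\square$

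A *local extreme value* of a function is its value at a local maximum or minimum, not necessarily strict. On a space with a countable base there are only countably many such values, because each is the maximum or minimum over some basic open set.

**Lemma 3.** *Suppose a slice is algebraic at $\theta$, that $\mathcal X_\theta\neq\emptyset$, and that $\theta$ is not a local extreme value of $x\mapsto\Gamma(p_x)$ on $\mathcal X$. Then some visible $P$ satisfies $\operatorname{sign}P(x)=\operatorname{sign}(\Gamma(p_x)-\theta)$ on $\mathcal X$.*

*Proof:* Write $\varphi(x)=\Gamma(p_x)-\theta$. The set $\mathcal X_\theta$ is semialgebraic and is not all of $\mathcal X$, so a nonzero polynomial $F$ vanishes on it. Let $P$ be the product of the distinct irreducible factors $f$ of $F$ for which $\dim(\mathcal X_\theta\cap\mathcal X^\circ\cap\{f=0\})=m-1$.

Let $x\in\mathcal X_\theta$, and let $U$ be an open ball around $x$. The function $\varphi$ takes both signs on $U\cap\mathcal X^\circ$. By (F2), $\mathcal X_\theta\cap U\cap\mathcal X^\circ$ has dimension $m-1$, so $U$ meets $\{P=0\}$. Since $U$ is arbitrary, $P(x)=0$. In particular $P$ is nonconstant, and hence visible.

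Conversely, by (F1), $P$ divides every polynomial that vanishes on $\mathcal X_\theta$. The slice is algebraic, so $\{P=0\}\cap\mathcal X=\mathcal X_\theta$.

Near a point of $\mathcal X_\theta\cap\mathcal X^\circ$ with $\nabla P\ne0$, the complement of $\mathcal X_\theta$ has two components. Both $P$ and $\varphi$ have opposite signs on these two components. Thus $\operatorname{sign}(P\varphi)$, defined off $\mathcal X_\theta$, extends to a locally constant function on $\mathcal X^\circ\setminus\{P=0,\nabla P=0\}$. This set is connected by (F1) and (F2). Replacing $P$ by $-P$ if necessary gives the claim on $\mathcal X^\circ$, and continuity gives it on the boundary. $\square$

*Proof of Proposition 1:* The class $\mathcal K$ is compact and metrizable. Fix a dense sequence $q_0,q_1,\dots$ in $\mathcal K$, and let $S_m=(q_0,\dots,q_m)$. Let $\mathcal E$ consist of the local extreme values of $\Gamma$ on $\mathcal K$ and on the simplices of all the $S_m$. This set is countable. Fix $\theta\in\Gamma(\mathcal K)\setminus\mathcal E$.

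A mean of order $r$ restricts to a polynomial of degree at most $r$ on every slice. So if some slice is not algebraic, then $s(\theta)=\infty$ and we are done. Assume from now on that all slices are algebraic.

For large $m$, the function $\Gamma-\theta$ takes both signs on $S_m$. Lemma 3 gives a visible $P_m$ with the sign of $\Gamma-\theta$. Let $s_m=\deg P_m$. By Lemma 2, $S_m$ is $s_m$-rigid. If $s(\theta)<\infty$, some identifying kernel restricts to a nonzero multiple of $P_m$, so $s_m\le s(\theta)$. Both parts of the proposition now follow from this claim:

> If $s=\sup_ms_m$ is finite, then the mean of some continuous kernel of order $s$ has the sign of $\Gamma-\theta$ on all of $\mathcal K$.

*Step 1: gluing.* The restriction of $P_{m+1}$ to $S_m$ is a nonzero multiple of $P_m$ by Lemma 2. Hence $s_m$ is nondecreasing, and $s_m=s$ for all $m\ge m_0$. After positive rescaling, $P_{m+1}$ restricts to $P_m$ for $m\ge m_0$. These polynomials define one function $\Phi(y)$ on finitely supported probability vectors $y=(y_0,y_1,\dots)$. It has the sign of $\Gamma(p_y)-\theta$, where $p_y=\sum_iy_iq_i$. Write $P=P_{m_0}$.

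Fix $q\in\mathcal K$ and vectors $y^{(n)}$ with $p_{y^{(n)}}\to q$. Consider the slice $(q_0,\dots,q_{m_0},q)$. Denote its points by $(x,x_*)$, where $x_*$ is the weight on $q$. Put
$$
\varphi(x,x_*)=\Gamma\Big(\sum_{i\le m_0}x_iq_i+x_*q\Big)-\theta,\qquad R_n(x,x_*)=\Phi\big(x+x_*y^{(n)}\big).
$$
Each $R_n$ is a polynomial of degree at most $s$ that equals $P$ on the facet $x_*=0$. By continuity of $\Gamma$, every subsequential limit $R$ of positive multiples of the $R_n$ satisfies $R\varphi\ge0$ on the simplex.

*Step 2: the $R_n$ are bounded.* Otherwise, along a subsequence, $\|R_n\|\to\infty$ and $R_n/\|R_n\|$ tends to a nonzero $R$ that vanishes on the facet. Write $R=x_*^jR'$, with $j\ge1$ and $R'$ not identically zero on the facet. By continuity, $R'\varphi\ge0$ on the whole simplex.

Every zero of $P$ in the facet is a limit of facet points with $\varphi>0$, and also of facet points with $\varphi<0$. Hence $R'$ vanishes there. By Lemma 2, $P$ divides the restriction of $R'$. This is impossible, since $\deg R'<s$.

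*Step 3: the limit is unique.* Let $R$ be a limit point of $(R_n)$, and factor it into irreducibles as $R=\prod_if_i$. It restricts to $P$, which has degree $s$. So $\deg R=s$, and each $f_i$ keeps its degree on the facet. Since $P$ is squarefree, no two $f_i$ are proportional.

Since $P$ is visible, (F1) gives for each $i$ a point $z$ of the open facet with $f_i(z)=0$ and $\nabla P(z)\ne0$. Near $z$, the set $\{R=0\}$ coincides with $\{f_i=0\}$. It is a smooth hypersurface transversal to the facet, and $R$ changes sign across it. Let $W_i$ be the part of this local hypersurface with $x_*>0$. Then
$$
\text{every continuous }\psi\text{ with }\psi R\ge0\text{ on the simplex vanishes on every }W_i. \tag{3}
$$

Apply (3) to $\psi=\varphi$. By (F1), $R$ divides every polynomial that vanishes on $\{\varphi=0\}$. The slice is algebraic, so all zeros of $R$ in the simplex lie in $\{\varphi=0\}$. Hence $\operatorname{sign}R=\operatorname{sign}\varphi$ on $\{\varphi\ne0\}$. This set is dense, because its complement is a proper algebraic subset.

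Let $\widetilde R$ be any other limit point, possibly from another sequence tending to $q$. It also has the sign of $\varphi$ on $\{\varphi\neq0\}$, so $\widetilde RR\ge0$. By (3) and (F1), $R$ divides $\widetilde R$. Comparing degrees and restricting to the facet gives $\widetilde R=R$.

*Step 4: extension to $\mathcal K$.* Evaluating at $x_*=1$ shows that $\Phi(y^{(n)})$ has a limit $H(q)$ that depends only on $q$. Since this holds for every approximating sequence, a diagonal argument shows that $H$ is continuous on $\mathcal K$.

By Step 3, $H$ has the sign of $\Gamma-\theta$ wherever $\Gamma\ne\theta$. Since $\theta$ is not a local extreme value on $\mathcal K$, continuity gives $H=0$ wherever $\Gamma=\theta$. On any slice, approximating the vertices exhibits $H$ as a pointwise limit of polynomials of degree at most $s$. So $H$ is itself such a polynomial on every slice.

*Step 5: a kernel.* Let $p_*$ and $\eta$ be as in Definition 2, and put $t_j=j\eta/s$. Choose $c_0,\dots,c_s$ such that $F(1)=\sum_jc_jF(t_j)$ for all univariate polynomials $F$ of degree at most $s$. For every law $p$ on $\mathcal Z$, set
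$$
\overline H(p)=\sum_{j=0}^sc_j\,H\big((1-t_j)p_*+t_jp\big).
$$
This function is continuous and equals $H$ on $\mathcal K$. On laws with a given finite support, it is a polynomial of degree at most $s$. Define the continuous kernel
$$
V(z_1,\dots,z_s)=\frac1{s!}\sum_{\emptyset\ne J\subset\{1,\dots,s\}}(-1)^{s-|J|}\,|J|^s\ \overline H\Big(\frac1{|J|}\sum_{i\in J}\delta_{z_i}\Big).
$$
This is the polarization formula for the degree-$s$ homogenization of $\overline H$. Hence $V(p)=\overline H(p)$ for finitely supported $p$, and by weak density for all $p$. This proves the claim. $\square$

## Appendix B: Upper Bounds

With a $\mathrm{Poi}(n)$ number of samples, the group counts are independent $\mathrm{Poi}(nw_g)$ variables. Truncating the sample at $1000n$ adds at most $10^{-3}$ to the error, so it suffices to analyze Poisson samples.

**Lemma 4 (Block Estimator).** *Let $V$ have order $r$ and $|V|\le1$, and put $t=\min\{\lambda,\lambda^r\}$. For constants depending only on $r$, and all $u>0$,*
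$$
\mathbb E\widehat V_g=V(p_g),\qquad\operatorname{Var}\widehat V_g\le C/t,\qquad\Pr\big(|\widetilde V_g-V(p_g)|\ge u\big)\le Ce^{-c\lambda u^2}.
$$

*Proof:* Let $J=\lfloor M/r\rfloor$ and $\pi=\Pr(J\ge1)$. Conditioning on $M$ gives the mean, and also
$$
\operatorname{Var}\widehat V_g\le\pi^{-2}\,\mathbb E\big[\mathbb 1\{J\ge1\}/J\big]+(1-\pi)/\pi .
$$
If $\lambda\le1$, both terms are at most $1/\pi\le e\,r!/\lambda^r$. If $\lambda\ge1$, then $\pi\ge1/(e\,r!)$. Both $\mathbb 1\{J\ge1\}/J$ and $\mathbb 1\{J=0\}$ are at most $2r/(M+1)$, whose mean is at most $2r/\lambda$. This gives the variance bound.

For the tail we may assume $u\le2$. Hoeffding's inequality and $J\ge M/r-1$ bound it by
$$
2\,\mathbb Ee^{-Ju^2/2}\le2e^2\exp\big(-\lambda(1-e^{-u^2/(2r)})\big)\le Ce^{-c\lambda u^2}.\qquad\square
$$

**Lemma 5 (Signal under $\mathrm H_1$).** *Suppose $\mathtt{F\_CVaR}_\alpha\ge\epsilon$. For any $\theta\in\mathbb R$, the numbers $d_g=\Gamma_g-\theta$ satisfy $\sum_gw_g|d_g|\ge\beta\epsilon/2$. For uniform weights with $\beta k\ge1$, they also satisfy*
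$$
\sum_gd_g^2\,\mathbb 1\{|d_g|\ge\epsilon/4\}\ge\beta k\epsilon^2/32 .
$$

*Proof:* We have $\Delta(g)\le|d_g|+\sum_{g'}w_{g'}|d_{g'}|$. Hence $\beta\epsilon\le\sum_gw_g\Delta(g)\le2\sum_gw_g|d_g|$.

For uniform weights, let $\ell=\lfloor\beta k\rfloor\ge\beta k/2$. The $\ell$ largest gaps average at least $\epsilon$. By the same inequality, the $\ell$ largest $|d_g|$ average at least $\epsilon/2$. Those among them that are at least $\epsilon/4$ sum to at least $\ell\epsilon/4$, so their squares sum to at least $\ell\epsilon^2/16$. $\square$

*Proof of Theorem 1:* Rescale so that $\Gamma$ takes values in $[0,1]$, and assume $\epsilon\le1$. Put $\delta=\beta\epsilon/8$. For each $\theta\in\mathcal T$, we first find a continuous kernel $\Psi$ whose mean satisfies
$$
\Psi\ge0\text{ on }\mathcal K,\qquad\Psi\ge1\text{ where }|\Gamma-\theta|\ge2\delta,\qquad\Psi<\delta/3\text{ where }\Gamma=\theta. \tag{4}
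$$

Suppose $s(\theta)\le s$. By second countability, countably many kernels $V_j$ of order $s$ identify $\theta$, and we may take $|V_j|\le1$. Then $\sum_j2^{-j}V_j(p)^2$ is the mean of a continuous kernel of order $2s$, and it vanishes exactly on $\{\Gamma=\theta\}$. By compactness, a multiple of it satisfies (4).

Without this assumption, the Stone–Weierstrass theorem gives a kernel of some order satisfying (4). Indeed, the means of continuous kernels form an algebra that contains the constants and separates points.

The compact set $\Gamma(\{\Psi\ge\delta/3\})$ does not contain $\theta$. So the last condition in (4) also holds for all values near $\theta$. Since $\mathcal T$ is compact, we obtain finitely many kernels $\Psi_1,\dots,\Psi_N$, built at values $\theta_1,\dots,\theta_N$, such that each level set with value in $\mathcal T$ has some $\Psi_j<\delta/3$ on it. Pad them to a common order $r=2s$.

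Let $K=k_\delta(\mathbf w)$ and
$$
m_j=\sum_{g:\,w_g\ge1/K}w_g\Psi_j(p_g).
$$
Under $\mathrm H_0$, some $m_j$ is at most $\delta/3$. Under $\mathrm H_1$, Lemma 5 gives $\sum_gw_g|\Gamma_g-\theta_j|\ge4\delta$ for every $j$. So the groups with $|\Gamma_g-\theta_j|\ge2\delta$ have weight at least $2\delta$. The omitted groups have weight below $\delta$, and hence every $m_j$ is at least $\delta$.

Estimate $m_j$ by the weighted sum of the block estimators. By Lemma 4, this estimate is unbiased, with variance at most
$$
C\sum_{g:\,w_g\ge1/K}w_g^2\big[(nw_g)^{-1}+(nw_g)^{-r}\big]\le C\Big(\frac1n+\frac{K^{r-1}}{n^r}\Big).
$$
Take $n=C'K^{1-1/r}$ with $C'$ large. By Chebyshev's inequality, all $N$ estimates have error below $\delta/3$ with probability at least $0.999$. Return $\mathrm H_0$ exactly when some estimate is below $2\delta/3$. $\square$

*Proof of Theorem 2:* For $\xi\in I$, put $e_g(\xi)=A(p_g)-\xi B(p_g)$. By Definition 3, there is $b>0$ with $|e_g(\xi)|\ge b\,|\Gamma_g-h(\xi)|$. Set
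$$
\tau=b\epsilon/8,\qquad t=D\Lambda,\qquad\sigma=\beta k\tau^2,\qquad L=\min\{\sqrt k,\beta k\}\ge1,
$$
where $D$ is a large constant. Below, $c$ and $C$ depend on the metric but not on $D$. Since $\log(1+x)\ge\min\{1,x\}\log2$,
$$
1/t\le L/t\le C\sigma/D,\qquad kt\ge cD. \tag{5}
$$
Write $e_g=e_g(\widehat\xi)$. Under $\mathrm H_1$, Lemma 5 gives, whatever the value of $\widehat\xi$,
$$
\sum_ge_g^2\,\mathbb 1\{|e_g|\ge2\tau\}\ge2\sigma. \tag{6}
$$

*Batch 1.* Suppose $\mathrm H_0$ holds, with common ratio $\xi_0$. The sum $\sum_g(\widehat A_g-\xi_0\widehat B_g)$ has mean $0$, and $\sum_g\widehat B_g$ has mean at least $ck$. Both have variance at most $Ck/t$. By Chebyshev's inequality and (5), with probability at least $0.999$ we have $|\widehat\xi-\xi_0|\le C/\sqrt{kt}$. On this event,
$$
\sum_ge_g^2\le C/t. \tag{7}
$$

*Batch 2.* Condition on $\widehat\xi$. Let $\mathcal S$ be the set of kept groups, and put $m=\sum_{g\in\mathcal S}e_g^2$. We claim that, with probability at least $0.998$,
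$$
|\mathcal S|\le CL^2+tm,\qquad\text{and under }\mathrm H_1,\quad m\ge\sigma. \tag{8}
$$
If $\beta\sqrt k\ge1$, then $|\mathcal S|=k=L^2$, and (8) follows from (6).

Otherwise, for large $D$, we have $\lambda=t\ge1$ and
$$
t\tau^2=(b^2D/64)\log\big(1+1/(\beta\sqrt k)\big)\ge cD\ge4 .
$$
By Lemma 4, a group with $|e_g|\le\tau/2$ is kept with probability at most $Ce^{-ct\tau^2}\le C\beta^2k$. By Markov's inequality, at most $C\beta^2k^2=CL^2$ such groups are kept, with probability at least $0.999$. The other kept groups number at most $4m/\tau^2\le tm$.

A group with $|e_g|\ge2\tau$ is dropped with probability at most $Ce^{-ct\tau^2}\le10^{-4}$. By Markov's inequality, at least half of the sum in (6) is kept, with probability at least $0.999$. This proves (8).

*Batches 3 and 4.* Condition on the first two batches, and suppose the events above hold. Then $\mathbb ET=m$, and
$$
\operatorname{Var}T\le\sum_{g\in\mathcal S}\big[(e_g^2+C/t)^2-e_g^4\big]\le C\Big(\frac mt+\frac{L^2}{t^2}\Big).
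$$
Under $\mathrm H_0$, (5) and (7) give $m\le\sigma/4$ and $\operatorname{Var}T\le C\sigma^2/D^2$. Under $\mathrm H_1$, (5) and (8) give $m\ge\sigma$ and $\operatorname{Var}T\le Cm^2/D$. For large $D$, comparing $T$ with $\sigma/2$ therefore errs with conditional probability at most $10^{-3}$.

The total error, including truncation, is below $0.01$. The sample size is $O(k\lambda)$, and $\lambda\le D\max\{\Lambda,\Lambda^{1/s}\}$. $\square$

## Appendix C: Converse Proofs

*Proof of Lemma 1:* Let $\mathcal W$ be the finite-dimensional space of polynomials of degree less than $2s$. By rigidity, there are points $z_1,\dots,z_N\in\mathcal X_\theta\cap\mathcal X^\circ$ such that only $0\in\mathcal W$ vanishes with its gradient at all of them. Put $a_0=1/(N+1)$ and $\nu=a_0\sum_{i=0}^N\delta_{z_i}$.

Consider the smooth map into the dual space $\mathcal W^*$ given by
$$
(b_i,y_i)_{i=1}^N\ \longmapsto\ \Big(F\mapsto\sum_{i=1}^Nb_iF(y_i)\Big).
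$$
If $F\in\mathcal W$ annihilates the image of its derivative at $(a_0,z_i)_{i=1}^N$, then $F(z_i)=0$ and $\nabla F(z_i)=0$ for all $i\ge1$, so $F=0$. (This is the computation behind Terracini's lemma.) The derivative is therefore surjective, and the map has a smooth local right inverse.

The functional $F\mapsto F(z_0)-\frac12F(z_0+v)-\frac12F(z_0-v)$ has norm $O(u^2)$. Hence, for small $u$, there are $b_i=a_0+O(u^2)$ and $y_i=z_i+O(u^2)$ such that
$$
\mu=\frac{a_0}2\big(\delta_{z_0+v}+\delta_{z_0-v}\big)+\sum_{i=1}^Nb_i\delta_{y_i}
$$
agrees with $\nu$ on $\mathcal W$. The weights are positive, the atoms lie in $\mathcal X^\circ$, and $1\in\mathcal W$, so $\mu$ is a probability measure on $\mathcal X$. Take $a=a_0/2$. Under $p_x^{\otimes M}$, the probability of any event is a polynomial of degree at most $M$ in $x$. Thus $Q^\mu_M=Q^\nu_M$ for $M<2s$.

An observation from $p_x$ can be generated by drawing a label $l\sim x$ and then sampling from $q_l$. Reveal the $M$ labels. Also reveal the index $i\in\{0,\dots,N\}$ of the atom, giving both $z_0\pm v$ the index $0$. This can only increase the divergence. With $b_0=a_0$, we get
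$$
1+\chi^2(Q^\mu_M\|Q^\nu_M)\le\sum_{i=0}^N\frac{b_i^2}{a_0}\,(1+\chi_i^2),
$$
where $\chi^2_i$ is the divergence between the label laws given $i$. The factors satisfy:

- $\sum_ib_i^2/a_0=1+\sum_i(b_i-a_0)^2/a_0=1+O(u^4)$;
- $1+\chi_i^2=(1+O(u^4))^M$ for $i\ge1$;
- $1+\chi_0^2=\frac12(1+\kappa)^M+\frac12(1-\kappa)^M\le\cosh(M\kappa)$, where $\kappa=\sum_lv_l^2/z_{0,l}=O(u^2)$.

For $M\ge1$ it follows that $\log(1+\chi^2)\le C\min\{M^2u^4,Mu^2\}$. The inequality $e^x-1\le xe^x$ completes the proof. $\square$

*Proof of Theorem 3:* Let $r=2s$. We first find a slice, a prior $\nu$ on $\mathcal X_\theta$, and a prior $\mu$ with an atom $x\notin\mathcal X_\theta$, such that $Q^\mu_M=Q^\nu_M$ for all $M<r$. By Proposition 1, one of two cases holds.

- Some slice is $s$-rigid. Apply Lemma 1 with $x=z_0+v\notin\mathcal X_\theta$. Such a $v$ exists because $\mathcal X_\theta$ is nowhere dense.
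- Some slice is not algebraic. Then there is $x\in\mathcal X\setminus\mathcal X_\theta$ that is a zero of every polynomial vanishing on $\mathcal X_\theta$. By linear algebra, there are finitely many $z_i\in\mathcal X_\theta$ and $c_i\in\mathbb R$ with $F(x)=\sum_ic_iF(z_i)$ whenever $\deg F<r$. The measures $\sum_ic_i^+\delta_{z_i}$ and $\delta_x+\sum_ic_i^-\delta_{z_i}$ have the same mass and the same moments of degree less than $r$. Normalize them to obtain $\nu$ and $\mu$.

Replace $\mu$ by $(\mu+\nu)/2$. Then $\mu(\{x\})\ge a$ and $\mu(\mathcal X_\theta)\ge a$ for some $a>0$. Put $\gamma=|\Gamma(p_x)-\theta|$.

Let $K=k_\delta(\mathbf w)$, and call a group *light* if $w_g\le1/K$. The light groups have total weight at least $\delta$. Under the null prior, draw all groups independently from $\nu$. Under the alternative prior, draw the light groups from $\mu$ instead.

Under the alternative prior, the weight of the light groups at $x$ has mean at least $a\delta$ and variance at most $1/K$. The same holds for the light groups in $\mathcal X_\theta$. For large $K$, both weights are at least $a\delta/2$ with probability at least $0.99$. On one of these two sets of groups, $\Delta(g)\ge\gamma/2$ throughout. If $1/K\le\beta a\delta/4$, that set has a subset of weight between $\beta a\delta/4$ and $\beta a\delta/2$. Hence
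$$
\mathtt{F\_CVaR}_\alpha\ge\gamma a\delta/8\triangleq\epsilon_0 .
$$

The group labels have the same law under both priors. Given the labels, so do the outcomes, unless some light group occurs at least $r$ times. For $n\le K^{1-1/r}$, that event has probability at most
$$
\binom nr\sum_{g\text{ light}}w_g^r\le\frac{n^rK^{1-r}}{r!}\le\frac12 .
$$
The two worst-case errors of any test therefore sum to at least $0.49$, and the test is not reliable. $\square$

*Proof of Theorem 4:* Write $\theta=h(\xi)$. On the rigid slice, the polynomial $A(p_x)-\xi B(p_x)$ is nonzero, has degree less than $2s$, and vanishes on $\mathcal X_\theta$. By rigidity, its gradient is nonzero at some $z_0\in\mathcal X_\theta\cap\mathcal X^\circ$. Take $v$ of small length $u$ along this gradient. Then $|\Gamma(p_{z_0+v})-\theta|\ge c_0u$ for a constant $c_0>0$.

Let $\nu$, $\mu$ and $a$ be given by Lemma 1, and set
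$$
u=\frac{8\epsilon}{c_0a},\qquad\rho=\min\Big\{\frac12,\frac{100\beta}a\Big\},\qquad k_0=\frac{200}a .
$$
Choose $\epsilon_0$ so that $u$ is small enough for the bound above and for Lemma 1, and so that $Cu^2\le1$ for the constant of that lemma. Draw the groups independently from $\nu$ under the null prior, and from $(1-\rho)\nu+\rho\mu$ under the alternative prior.

*The alternative is unfair.* The number of groups at $z_0+v$ is binomial, with mean at least $k\rho a\ge\max\{100,\beta ka/2\}$. The number of groups in $\mathcal X_\theta$ is binomial, with mean at least $k/2\ge100$. By Chebyshev's inequality, both numbers are at least $\beta ka/4$ with probability at least $0.92$. On one of the two sets, $\Delta(g)\ge c_0u/2$ throughout. Hence
$$
\mathtt{F\_CVaR}_\alpha\ge\frac{c_0u}2\cdot\frac{\min\{\beta ka/4,\lfloor\beta k\rfloor\}}{\beta k}=\epsilon .
$$

*The priors are close.* Give each group $M\sim\mathrm{Poi}(\lambda)$ observations, and put $t=\min\{\lambda,\lambda^s\}$. Mixing with weight $\rho$ multiplies the $\chi^2$ divergence by $\rho^2$. By Lemma 1, the divergence for one group satisfies
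$$
\chi^2_{\rm group}\le C\rho^2u^4\,\mathbb E\big[M^2e^{CMu^2}\mathbb 1\{M\ge2s\}\big]\le C'\beta^2(tu^2)^2e^{C'tu^2}.
$$
For $\lambda\le1$, the last step holds because the expectation is at most $\lambda^{2s}\sum_jj^2e^j/j!$. For $\lambda\ge1$, it follows from the identity $\mathbb E[M^2e^{\zeta M}]=(\lambda^2e^{2\zeta}+\lambda e^\zeta)e^{\lambda(e^\zeta-1)}$ with $\zeta=Cu^2\le1$.

Put $y=1/(\beta\sqrt k)$, and suppose $t\le c_1\Lambda$. Then $tu^2\le c_2\log(1+y)$, where $c_2$ is a constant multiple of $c_1$. If $C'c_2\le1$, the inequality $(1+y)\log^2(1+y)\le y^2$ gives
$$
k\chi^2_{\rm group}\le C'c_2^2\,y^{-2}(1+y)\log^2(1+y)\le C'c_2^2 .
$$
The groups are independent, so the total divergence is at most $e^{C'c_2^2}-1$. For a small constant $c_1\le1$, the total variation distance is at most $0.1$.

*Conclusion.* Suppose a reliable test uses $n\ge1$ samples, and take $\lambda=100n/k$. The Poisson sample has fewer than $n$ points with probability at most $0.011$. Running the test on the first $n$ points therefore distinguishes the two priors, with errors summing to at most $0.02+0.022+0.08<0.9$. This forces $t>c_1\Lambda$. Hence
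$$
100n/k=\max\{t,t^{1/s}\}\ge c_1\max\{\Lambda,\Lambda^{1/s}\}.\qquad\square
$$

## Appendix D: Corollaries and Examples

*Proof of Corollary 1:* Part 1 and the case $s=\infty$ follow from Theorems 1 and 3, since $k_\delta(\mathbf w)=k$.

For part 2, the variable $-\log_2w_G$ is a sum of $d$ bounded i.i.d. terms with mean $H$. Chebyshev's inequality gives $\log_2k_\delta(\mathbf w)=dH+O(\sqrt d)$ for each fixed $\delta$, and the same two theorems apply.

For part 3, use the kernels $\Psi_j$ of order $2s$ from the proof of Theorem 1. One block from each of $O(1)$ random groups estimates all the averages $k^{-1}\sum_g\Psi_j(p_g)$ to within $\delta/3$, with probability at least $0.99$. The same decision rule is then reliable. Conversely, give the auditor $2s-1$ observations from every group. These data have the same law under the two priors in the proof of Theorem 3. $\square$

*Proof of Corollary 2:* Suppose $s(\theta)=1$ for all $\theta\in\Gamma(\mathcal K)\setminus\mathcal E$. By Proposition 1, $\Gamma-\theta$ has the sign of an affine function for each such $\theta$. Thus $\{\Gamma\le\theta\}$ and $\{\Gamma\ge\theta\}$ are convex. These values are dense in the interval $\Gamma(\mathcal K)$, so taking intersections shows that every level set is convex. A nonconvex level set therefore forces $s(\theta)\ge2$ for some $\theta\notin\mathcal E$, and Theorem 3 applies.

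Now let $\mathcal Z$ be finite, and let all level sets be convex. Then $\Gamma$ is monotone on every segment. For $\theta\in\Gamma(\mathcal K)\setminus\mathcal E$, the sets $\{\Gamma>\theta\}$ and $\{\Gamma<\theta\}$ are disjoint and convex, with nonempty interiors. Separate them by a nonconstant affine function $H$ that is nonnegative on the first set.

The level set lies in the closure of both sets, so $H$ vanishes on it. Hence $H>0$ implies $\Gamma>\theta$, and $H<0$ implies $\Gamma<\theta$. Every zero of $H$ in $\mathcal K$ is a limit of points of both kinds, so it lies in the level set. Thus $s(\theta)=1$. $\square$

*Verification of Table I.* Each row with finite $s$ is a ratio metric of that order, so Theorem 2 applies. We check the hypothesis of Proposition 2, which gives Theorem 4.

*Order one.* These metrics are ratios of affine functions of $p$. On a segment where the metric crosses the value $\xi$, the polynomial $A-\xi B$ has degree one and takes both signs.

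*AUC.* Let $\mathcal K$ consist of the laws of $(R,Y)$ with $\Pr(Y=1)\in[\eta,1-\eta]$, where $0<\eta\le1/2$. Take
$$
B=\mathbb 1\{Y=1,Y'=0\},\qquad A=B\cdot\big(\mathbb 1\{R>R'\}+\tfrac12\mathbb 1\{R=R'\}\big).
$$
Fix the base rate at $1/2$, and fix scores $r_1<r_2<r_3<r_4$. Positives receive $r_2$ with probability $x$ and $r_4$ otherwise. Negatives receive $r_3$ with probability $y$ and $r_1$ otherwise. Then $B(p)=1/4$ and the AUC is $1-xy$. For $0<\xi<1$, the quadratic $1-xy-\xi$ is irreducible. It takes both signs on the triangle with vertices $(0,0)$, $(1,0)$ and $(1,1)$.

*Variance.* On laws supported on $\{0,\frac12,1\}$, the first two moments $m_1,m_2$ are affine coordinates. The quadratic $m_2-m_1^2-\xi$ is irreducible, and it takes both signs for $0<\xi<1/4$.

*Confusion matrices.* Use the affine coordinates $u=\Pr(Y=1)$, $v=\Pr(\widehat Y=1)$ and $j=\Pr(Y=\widehat Y=1)$. Let $\mathcal K$ be closed and convex, with nonempty interior, and with $u$ and $v$ bounded away from $0$ and $1$. Writing BA for balanced accuracy,
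$$
2\,\mathrm{BA}-1=\frac{j-uv}{u(1-u)},\qquad\kappa=\frac{2(j-uv)}{u+v-2uv},\qquad\mathrm{MCC}^2=\frac{(j-uv)^2}{u(1-u)v(1-v)} .
$$
Let $\xi$ lie in the interior of the range of the ratio. Then $A-\xi B$ takes both signs on some nondegenerate tetrahedron in $\mathcal K$.

For the first two ratios, $A-\xi B$ has degree $2$ and is linear in $j$ with a nonzero constant coefficient, so it is irreducible. For the third, it has degree $4$, with leading term $(1-\xi)u^2v^2$. It is monic and quadratic in $j$, and its discriminant $4\xi u(1-u)v(1-v)$ is not a square, so it is irreducible. When MCC exceeds a positive constant on $\mathcal K$, the link $h(\xi)=\sqrt\xi$ is bi-Lipschitz.

*Infinite order.* Each metric below is continuous and has $s(\theta)=\infty$ on an interval of values. That interval is not contained in $\mathcal E$, so Corollary 1 applies.

- *MCC of either sign.* Suppose MCC takes both signs on $\mathcal K$, and let $\theta>0$ be small. Its level set at $\theta$ has dimension two by (F2). By (F1), every polynomial vanishing there is divisible by the irreducible quartic above with $\xi=\theta^2$. It therefore also vanishes where $\mathrm{MCC}=-\theta$.
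- *Smooth calibration error.* Let $0<\theta<1/2$. Give $(R,Y)$ the values $(0,1)$, $(1,0)$ and $(0,0)$ with probabilities $\theta$, $x$ and $1-\theta-x$. The error is $\max\{\theta,x\}$. A polynomial in $x$ that vanishes on $[0,\theta]$ also vanishes on $(\theta,1-\theta]$, where the error is not $\theta$.
- *Expected shortfall.* Let $\Gamma$ be the mean of the worst $\rho$-fraction of a loss in $[0,1]$, with $0<\rho<1$. On $x\delta_\theta+(1-x)\delta_0$ it equals $\theta\min\{1,x/\rho\}$. The same argument applies for every $\theta\in(0,1]$. $\square$
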